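\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Batched Thompson Sampling for Any Number of Arms and Any Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karpov and Zhang proved regret-batches tradeoffs for Thompson sampling with two arms, and left the case of $N$ arms open. We give a Thompson sampling algorithm that attains almost tight tradeoffs for every $N$. It discards no arm, and it knows neither the horizon nor the batch lengths. After $t$ observations, however they were split into batches, its expected regret per pull is $O(\sqrt{N\log N/t})$. With $M$ batches this gives regret $O((N\log N)^{1-\theta}T^{\theta})$ for $\theta=1/(2-2^{1-M})$, with no logarithmic factor in $T$. The algorithm rescales the posterior odds and puts a floor on the variance; for two arms it is plain Gaussian Thompson sampling. For many arms, we show that the plain rule needs exponentially more batches, no matter how much its variance is inflated.
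\end{abstract}

\section{Introduction}

Thompson sampling (TS)~\cite{Tho33} chooses each action with the posterior probability that it is the best one. For stochastic multi-armed bandits (MAB) with immediate feedback, its regret is well understood~\cite{AG17,JXSXG21}. When outcomes arrive in groups, as in a multi-stage trial, the posterior can be refreshed only a few times. One then wants to know how the regret depends on the number of batches.

Karpov and Zhang~\cite{KZ21} answered this question up to logarithmic factors for two arms. Their algorithms inflate the posterior variance by $\ln(2T)$ and prune arms whose sampling probability becomes small. They posed tight bounds for more arms as an open problem. This paper gives a TS algorithm for any number of arms, with sharper bounds, constant inflation, and no pruning.

\vspace{2mm}
\noindent{\bf Multi-Armed Bandits.\ \ }
There are $N\ge2$ arms with unknown means $\mu_i\in[0,1]$. The $n$-th pull of arm $i$ returns $Y_{i,n}$. The rewards are independent, identically distributed for each arm, and satisfy $\bE e^{\lambda(Y_{i,n}-\mu_i)}\le e^{\lambda^2/2}$ for all real $\lambda$. This covers rewards in $[0,1]$ as well as Gaussian rewards of variance one. Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$, and let $\Delta$ be the smallest positive gap. The regret of the pulls $\pi_1,\dots,\pi_T$ is $\sum_t\Delta_{\pi_t}$.

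A \emph{grid} is a sequence of integers $0=t_0<t_1<\dots<t_M=T$, fixed before any reward is drawn. Batch $r\in\{0,\dots,M-1\}$ consists of the $b_r=t_{r+1}-t_r$ pulls after time $t_r$. These pulls may depend only on the history $\F_r$ of the earlier batches and on fresh randomness. We write $\log$ for the binary logarithm and put
\[
K=N\log N,\qquad \theta=\frac1{2-2^{1-M}} .
\]
In regret bounds we assume $T\ge\max\{4,K\}$. The symbols $O$, $\Omega$, $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

\vspace{2mm}
\noindent{\bf Thompson Sampling.\ \ }
Let $n_i$ and $\hat\mu_i$ be the number of pulls and the empirical mean of arm $i$ when a batch begins. The \emph{plain Gaussian rule} draws independent $X_i\sim\N(\hat\mu_i,\alpha/n_i)$ and selects the arm with the largest sample. With many arms, this rule has a weakness. A large set of uncertain arms almost always produces a very high sample, so slightly worse arms may be ignored for a whole batch. The ignored arms are then the uncertain ones, and they take over the next batch. If batches are few, the best arm may never get its turn.

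\vspace{2mm}
\noindent{\bf Our Contributions.\ \ }
We divide the posterior odds of each arm by $N-1$ and keep its variance above a floor. Our main result (Theorem~\ref{thm:main}) holds for every batch of every grid: a pull based on $t$ observations has gap at least $\epsilon$ with probability
\[
O\left(\frac{N\log N}{t\epsilon^2}\right).
\]
The following bounds are all obtained by this one algorithm, with no tuning.
\begin{enumerate}
\item On a geometric grid with $M$ batches, the expected regret is
\[
O\Big((T/K)^{1/M}\Big(\min\{M,\log T\}\sum_{i:\Delta_i>0}\frac1{\Delta_i}+\frac K\Delta\Big)\Big)
\]
(Section~\ref{sec:dependent}). For $N=2$, this replaces the factor $\ln T$ in the bound $O(T^{1/M}\ln T/\Delta)$ of~\cite{KZ21} by $\min\{M,\log T\}$.

\item On a suitable grid with $M$ batches, the expected regret is $O(K^{1-\theta}T^\theta)$ (Section~\ref{sec:independent}). This is optimal within $O(\sqrt{\log N})$. For $N=2$ it improves the bound $O(T^\theta\sqrt{\ln T})$ of~\cite{KZ21} to the optimal $O(T^\theta)$. With $\lceil\log\log T\rceil$ batches it is $O(\sqrt{NT\log N})$, which is the guarantee of fully sequential Gaussian TS~\cite{AG17}.

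\item On an arbitrary grid, the worst-case regret is within a factor $O(\sqrt{\log N}\min\{N,\log\log T\})$ of that of the best algorithm designed for that grid (Section~\ref{sec:independent}). In particular, two-armed Gaussian TS with constant inflation is minimax optimal up to a constant on all grids at once.
\end{enumerate}

Section~\ref{sec:lower} shows that the plain rule cannot achieve this. Let $T\ge N^2$ and $M\le\frac1{20}\sqrt{\ln N/\ln\ln N}$. For large $N$, the pruning-free algorithm of~\cite{KZ21} has worst-case regret at least $N^{1/(40M)}\sqrt{NT}$, for every $\alpha\ge1$ and every grid.

\vspace{2mm}
\noindent{\bf Related Work.\ \ }
For general $N$, Karbasi et al.~\cite{KMS21} and Kalkanl{\i} and \"Ozg\"ur~\cite{KO21} preserve the regret of sequential TS with $O(N\log T)$ batches whose lengths the algorithm chooses. TS also keeps its asymptotic regret when the batch lengths grow subexponentially~\cite{KO21b}. These results do not cover a constant or doubly logarithmic number of batches.

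In that regime, the best published bounds come from elimination. For two arms, Perchet et al.~\cite{PRCS16} obtain $O((T/\log T)^{1/M}\log T/\Delta)$. Their instance-independent bound is $O(\sqrt T)$ with about $\log\log T$ batches, but for each fixed $M\ge3$ it exceeds $T^\theta$ by a power of $\log T$. Cesa-Bianchi et al.~\cite{CDS13} obtain essentially $\sqrt{NT\log N}$ with $O(\log\log T)$ batches. Gao et al.~\cite{GHRZ19}, who allow gaps up to $\sqrt N$, prove the bounds $O(\log N\sqrt{N\log(NT)}\,T^\theta)$ and $O(K\log(NT)T^{1/M}/\Delta)$, along with the lower bound that we use. For fixed $M$, our results remove the logarithms of $T$ from these bounds. Esfandiari et al.~\cite{EKMM21} obtain $O(T^{1/M}\log T\sum_i1/\Delta_i)$ with data-dependent batch lengths. Their bound and ours are incomparable: theirs is better when the gaps are very uneven.

Qiao and Wu~\cite{QW26} study grids imposed on the learner. If elapsed time grows by a factor of at most $\gamma$ per batch, their elimination algorithm has regret $\tilde O(\sqrt{\gamma NT})$, which they show to be tight on a family of grids. Liu et al.~\cite{LLWY24} prove per-pull bounds for sequential elimination algorithms. These hold with high probability at all times simultaneously, and contain logarithmic factors in $t$ and in the confidence level.

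Several ingredients of our work are known. Exploring each arm at rate $1/N$ is the idea of the sequential algorithms of Jin et al.~\cite{JXXA22,JYXX23}, which mix a posterior sample with the empirical mean. The odds transformation that we use in its place is due to Marshall and Olkin~\cite{MO97}. Comparing samples with thresholds, and bounding moments of inverse sampling probabilities, follows~\cite{AG17,KO21}. Peeling is used as in~\cite{AB09}, and our grids are adapted from~\cite{CDS13,PRCS16}.

\section{The Algorithm}
\label{sec:algorithm}

We first fix notation. Set $\alpha=10^5$ and $\kappa=N-1$. A superscript $(r)$ denotes a value at the beginning of batch $r$, and is omitted when $r$ is clear. We take $\hat\mu_i=0$ if $n_i=0$. Define
\[
s_r=\max\{1,t_r/\kappa\},\qquad m_i^{(r)}=\min\big\{\max\{n_i^{(r)},1\},\,s_r\big\}.
\]

Algorithm~\ref{alg:main} assigns to arm $i$ the posterior $\N(\hat\mu_i,\alpha/m_i)$. The score of the arm is the minimum of a random number of posterior samples, $\kappa$ on average. The arm with the highest score is pulled.

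\begin{algorithm}[h]
\caption{Odds-TS$(N)$}
\label{alg:main}
\For{each batch $r=0,1,\dots$}{
 compute $\hat\mu_i$ and $m_i$ for every arm $i$ from the rewards of the earlier batches\;
 \For{each time step of the batch}{
  \ForEach{arm $i$, independently}{
   draw $J_i\in\{1,2,\dots\}$ from the geometric distribution with mean $\kappa$\;
   $X_i\gets$ the minimum of $J_i$ independent samples from $\N(\hat\mu_i,\alpha/m_i)$\;
  }
  pull the arm with the largest $X_i$\;
 }
}
\end{algorithm}

Let $q_i^{(r)}$ be the probability, given $\F_r$, that arm $i$ has the highest score. Let $\Phi$ be the standard normal distribution function and $\psi(z)=\Phi(z)/\Phi(-z)$. The posterior odds that the mean of arm $i$ exceeds $x$ are
\[
\omega_i(x)=\psi\big(\sqrt{m_i/\alpha}\,(\hat\mu_i-x)\big).
\]
Three remarks are in order.
\begin{enumerate}
\item Since $\bE p^{J_i}=p/(p+\kappa(1-p))$ for $p\in[0,1]$, we have
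\begin{equation}\label{eq:odds}
\Pr[X_i>x\mid\F_r]=\frac{\omega_i(x)}{\kappa+\omega_i(x)}.
\end{equation}
Thus the odds of exceeding any threshold are divided by $\kappa$. By inverting (\ref{eq:odds}), one can generate $X_i$ from a single uniform variable.

\item If $N=2$, then $J_i=1$ and $m_i=\max\{n_i,1\}$, so the algorithm is the plain Gaussian rule.

\item Given $\F_r$, the number of pulls of arm $i$ in batch $r$ is a sum of independent Bernoulli variables with total mean $b_rq_i^{(r)}$. Hence
\begin{equation}\label{eq:count}
\bE\big[e^{-x(n_i^{(r+1)}-n_i^{(r)})}\mid\F_r\big]\le e^{-xb_rq_i^{(r)}/2}\qquad(0\le x\le1).
\end{equation}
We use only this inequality and the mean. The regret bounds therefore also hold for the proportional allocation of~\cite{KZ21}, with $b_rq_i^{(r)}$ rounded without bias to a neighboring integer.
\end{enumerate}

\noindent{\bf Analysis.\ \ }
Let $A_r$ be an arm drawn from $q^{(r)}$. For $r\ge1$, let $\eps_r=\sqrt{K/t_r}$.

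\begin{theorem}\label{thm:main}
For every $N\ge2$, every instance, every grid, every batch $r\ge1$ and every $\epsilon>0$, Algorithm~\ref{alg:main} satisfies
\[
\Pr[\Delta_{A_r}\ge\epsilon]\lesssim\frac1{t_r}\sum_{i:\Delta_i\ge\epsilon}\frac1{\Delta_i^2}+\Big(\frac{\eps_r}\epsilon\Big)^{5/2}.
\]
In particular, $\Pr[\Delta_{A_r}\ge\epsilon]\lesssim K/(t_r\epsilon^2)$.
\end{theorem}

The probability is at most one, and it is constant for $0<\epsilon\le\Delta$. Integrating over $\epsilon$ gives the regret of a single pull.

\begin{corollary}\label{cor:pull}
For every $r\ge1$,
\[
\bE\Delta_{A_r}\lesssim\eps_r
\qquad\text{and}\qquad
\bE\Delta_{A_r}\lesssim\frac1{t_r}\sum_{i:\Delta_i>0}\frac1{\Delta_i}+\eps_r\min\big\{1,(\eps_r/\Delta)^{3/2}\big\}.
\]
\end{corollary}

Already for $r=1$, no algorithm can improve the order of the first bound.\footnote{Let $N\ge64$ and $t_1\ge K$. At least $N/2$ arms have at most $2t_1/N$ expected pulls in batch $0$. Give a uniformly random one of them mean $\epsilon=\sqrt{N\ln N/(4t_1)}$ and all other arms mean $0$, with unit Gaussian noise. By Fano's inequality, any pull in batch $1$ finds this arm with probability at most $(\frac14\ln N+\ln2)/\ln(N/2)\le1/2$.}

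The proof of Theorem~\ref{thm:main} has two main steps. Lemma~\ref{lem:balance} shows that no arm is starved. Lemma~\ref{lem:decay} shows that the odds of a suboptimal arm decay like $1/t_r$, whatever the batch lengths are.

We use two standard facts. First, $\psi$ is increasing, $\psi(-z)=1/\psi(z)$, and the Mills ratio bounds give
\begin{equation}\label{eq:mills}
\psi(z)\asymp\frac1{\Phi(-z)}\asymp(1+z)e^{z^2/2}\qquad(z\ge0).
\end{equation}
In particular, $e^{-z^2}\lesssim\psi(z)\lesssim e^{z^2}$ for all real $z$. Second, Ville's inequality says that a nonnegative supermartingale started at $1$ ever reaches $u$ with probability at most $1/u$. Let $\bar Y_{i,n}$ be the average of the first $n$ rewards of arm $i$. Applying Ville's inequality to $\exp(\pm yn(\bar Y_{i,n}-\mu_i)-ny^2/2)$ gives
\begin{equation}\label{eq:maximal}
\Pr\big[\exists n\ge a:\ |\bar Y_{i,n}-\mu_i|\ge y\big]\le2e^{-ay^2/2}\qquad(a,y>0).
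\end{equation}

Arm $i$ is pulled whenever its score is the only one above $\mu_*$. By (\ref{eq:odds}),
\begin{equation}\label{eq:q}
q_i\ge\frac{\omega_i(\mu_*)}{\kappa W},\qquad\text{where}\quad W=\prod_{j=1}^N\Big(1+\frac{\omega_j(\mu_*)}\kappa\Big).
\end{equation}
We measure the estimation error of arm $i$ by
\[
\rho_i=\sqrt{m_i}\,\big(|\hat\mu_i-\mu_i|-\Delta_i/8\big)_+,\qquad H_i=e^{100\rho_i^2/\alpha}.
\]
Call arm $i$ \emph{accurate} if $|\hat\mu_i-\mu_i|\le\Delta_i/4$.

\begin{lemma}\label{lem:basic}
(a) If arm $i$ is not accurate, then for every $x\in[\mu_i,\mu_*]$,
\[
\sqrt{m_i}\Delta_i\le8\rho_i,\qquad\sqrt{m_i}\,|\hat\mu_i-x|\le10\rho_i,\qquad 1/H_i\lesssim\omega_i(x)\lesssim H_i .
\]
(b) We always have $\omega_i(\mu_*)\lesssim H_i$. If $m_i\Delta_i^2\le1$, then also $\omega_i(\mu_*)\gtrsim1/H_i$.
\end{lemma}

\begin{proof}
For an arm that is not accurate, $|\hat\mu_i-\mu_i|-\Delta_i/8$ is at least $\Delta_i/8$ and at least $|\hat\mu_i-\mu_i|/2$. This gives the first two inequalities in (a), and (\ref{eq:mills}) gives the third. It remains to check (b) for an accurate arm. In this case $0\le\mu_*-\hat\mu_i\le5\Delta_i/4$. So $\omega_i(\mu_*)\le1$, and $\omega_i(\mu_*)\ge\psi(-5/4)$ if $m_i\Delta_i^2\le1$.
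\end{proof}

We want arm $i$ to have about $\nu_i=\min\{s_r,\Delta_i^{-2}\}$ pulls or more before batch $r$, where $0^{-2}=\infty$. Note that $\nu_i\ge1$ is not random. Define the \emph{shortfall} $D_i=\max\{1,\nu_i/m_i\}$. A union bound over all possible sample sizes would introduce a dependence on $T$. The next lemma pays only for the shortfall.

\begin{lemma}\label{lem:envelope}
For each $r$ there are independent random variables $\Xi_1,\dots,\Xi_N\ge1$ such that $\bE\,\Xi_i^{72}\lesssim1$ and $H_i\le\Xi_i\sqrt{1+\log D_i}$.
\end{lemma}

\begin{proof}
Fix $i$. For $n\ge1$ let $\rho(n)=\sqrt{\min\{n,s_r\}}\,(|\bar Y_{i,n}-\mu_i|-\Delta_i/8)_+$. For $k\in\mathbb Z$ let $I_k$ be the set of integers in $[a,2a)$, where $a=2^k\nu_i$. By (\ref{eq:maximal}), for $u\ge1$,
\[
\Pr[\exists n\in I_k:\rho(n)^2>u]\le2\exp\Big(-\frac{a\Delta_i^2}{128}-\frac{au}{2\min\{2a,s_r\}}\Big)\le2\exp\Big(-\frac u8-\frac{2^k}{128}\Big).
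\]
The last step uses $a/\min\{2a,s_r\}\ge1/4+a/(2s_r)$ and $\max\{\Delta_i^2,1/s_r\}=1/\nu_i$. Define
\[
\xi_i=\max\Big\{1,\ \sup_k\sup_{n\in I_k}\big(\rho(n)^2-16\ln\max\{1,-k\}\big)\Big\}.
\]
A union bound over $k$ gives, for $u\ge1$,
\[
\Pr[\xi_i>u]\le2e^{-u/8}\Big(\sum_{k<0}k^{-2}+\sum_{k\ge0}e^{-2^k/128}\Big)\lesssim e^{-u/8}.
\]
If $n_i\in I_k$ with $k<0$, then $D_i>2^{-k-1}$, and so $-k\le1+\log D_i$. If $n_i=0$, then $\rho_i\le1$. In all cases $\rho_i^2\le\xi_i+16\ln(1+\log D_i)$. As $H_i=e^{\rho_i^2/1000}$, we can take $\Xi_i=e^{\xi_i/1000}$. Its $72$nd moment is bounded because $72/1000<1/8$. Independence holds because $\xi_i$ is a function of the sequence $(Y_{i,n})_n$ alone.
\end{proof}

Let $V_i=WH_i\ge1$. Shortfalls can make $V_i$ large, and a large $V_i$ can cause later shortfalls. The first effect is weak enough that errors do not accumulate over the batches.

\begin{lemma}\label{lem:balance}
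For all $r$ and $i$, we have $\|D_i^{(r)}\|_6\lesssim1$ and $\|V_i^{(r)}\|_{12}\lesssim1$, where $\|Z\|_p=(\bE|Z|^p)^{1/p}$.
\end{lemma}

\begin{proof}
Let $h_r=\max_i\|D_i^{(r)}\|_6$. We first bound $V_i^{(r)}$ in terms of $h_r$. By Lemmas~\ref{lem:basic}(b) and~\ref{lem:envelope} and the AM-GM inequality, there is an absolute constant $C$ with
\[
\omega_j(\mu_*)\le C\,\Xi_j^2+\tfrac1{108}\ln D_j .
\]
Put $\Pi=\prod_j(1+C\,\Xi_j^2/\kappa)$ and $\bar D=\frac1N\sum_jD_j$. Using $1+x+y\le(1+x)e^y$ for $x,y\ge0$, and $1/\kappa\le2/N$, we get
\[
W\le\Pi\prod_jD_j^{1/(108\kappa)}\le\Pi\,\bar D^{1/54}.
\]
Also $H_i\lesssim\Xi_iD_i^{1/108}$, so $V_i\lesssim\Pi\,\Xi_i\,(\bar D+D_i)^{1/36}$. By convexity, $(1+x/\kappa)^{36}\le1+(1+x)^{36}/\kappa$ for $x\ge0$. The $\Xi_j$ are independent, and hence $\bE\Pi^{36}\le(1+O(1)/\kappa)^N\lesssim1$. H\"older's inequality now gives
\begin{equation}\label{eq:V}
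\|V_i^{(r)}\|_{12}\lesssim\|\Pi\|_{36}\,\|\Xi_i\|_{36}\,\big(\bE[\bar D+D_i]\big)^{1/36}\lesssim h_r^{1/36}.
\end{equation}

We next bound $h_r$, for $r\ge1$, in terms of the earlier batches. Define
\[
Q=\sum_{k<r}b_kq_i^{(k)},\qquad\zeta=\big(Q/2-n_i^{(r)}\big)_+,\qquad\bar V=\sum_{k<r}\frac{b_k}{t_r}V_i^{(k)}\ge1 .
\]
Iterating (\ref{eq:count}) with $x=1$ gives $\bE\exp(Q/2-n_i^{(r)})\le1$. Therefore $\|\zeta\|_{12}\lesssim1$.

Suppose that $D_i^{(r)}>1$, that is, $m_i^{(r)}<\min\{s_r,\Delta_i^{-2}\}$. Then $s_r=t_r/\kappa$ and $m_i^{(r)}=\max\{n_i^{(r)},1\}$, so $Q\le2m_i^{(r)}(1+\zeta)$. Since $m_i^{(k)}$ is nondecreasing in $k$, we also have $m_i^{(k)}\Delta_i^2\le1$ for all $k<r$. By (\ref{eq:q}) and Lemma~\ref{lem:basic}(b), $1/q_i^{(k)}\lesssim\kappa V_i^{(k)}$ for these $k$. The Cauchy-Schwarz inequality gives
\[
t_r^2\le Q\sum_{k<r}\frac{b_k}{q_i^{(k)}}\lesssim Q\,\kappa t_r\bar V .
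\]
It follows that $D_i^{(r)}\le s_r/m_i^{(r)}\lesssim(1+\zeta)\bar V$. The bound $D_i^{(r)}\lesssim(1+\zeta)\bar V$ is trivial when $D_i^{(r)}=1$, so it always holds. By the inequalities of H\"older and Minkowski and by (\ref{eq:V}),
\[
h_r\le C'\max_{k<r}h_k^{1/36}
\]
for an absolute constant $C'\ge1$. As $h_0=1$, induction gives $h_r\le C'^2$ for all $r$. The bound on $V_i^{(r)}$ follows from (\ref{eq:V}).
\end{proof}

We now turn to a suboptimal arm. We compare its odds with a supermartingale, and show that the reciprocal of the norm of this supermartingale grows linearly in time.

\begin{lemma}\label{lem:decay}
If $B=s_r\Delta_i^2\ge1$ and $0\le\delta\le1/4$, then $\bE\,\omega_i^{(r)}(\mu_*-\delta\Delta_i)\lesssim B^{-1+3\delta}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a supermartingale.} Let $S_n=\sum_{j\le n}(\mu_*-Y_{i,j})$ and
\[
U(n)=\frac1{1+\Delta_i\sqrt n}\ \min_{3\Delta_i/4\le\lambda\le5\Delta_i/4}\exp\Big(-\frac{\lambda S_n-n\lambda^2/2}\alpha\Big).
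\]
Then $U(0)=1$. Bound $U(n+1)$ from above using the $\lambda$ that is optimal for $U(n)$. For $1\le p\le5$ this gives
\begin{equation}\label{eq:super}
\begin{split}
\bE[U(n+1)^p\mid Y_{i,1},\dots,Y_{i,n}]
&\le U(n)^p\exp\Big(-\frac{p(\lambda\Delta_i-\lambda^2/2)}\alpha+\frac{p^2\lambda^2}{2\alpha^2}\Big)\\
&\le U(n)^p\,e^{-p\Delta_i^2/(4\alpha)},
\end{split}
\end{equation}
because $\lambda\Delta_i-\lambda^2/2\ge15\Delta_i^2/32$. By Ville's inequality with $p=5$, the variable $U^*=\sup_nU(n)\ge1$ satisfies $\|U^*\|_4\lesssim1$.

\emph{Step 2: comparison with the odds.} At the beginning of any batch $k$, write $n=n_i^{(k)}$, $U=U^{(k)}=U(n)$ and $U'=U+1/(s_k\Delta_i^2)$. We claim that
\begin{equation}\label{eq:compare}
U\lesssim U^*H_i\,\omega_i(\mu_*),\qquad\text{and}\qquad
U'\gtrsim\begin{cases}\omega_i(\mu_*)&\text{if arm $i$ is accurate,}\\1/H_i&\text{otherwise.}\end{cases}
\end{equation}
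If $n=0$, then $U=m_i=1$, and the claim follows from Lemma~\ref{lem:basic}(b) and the fact that an accurate arm has $\omega_i(\mu_*)\le1$. So let $n\ge1$ and $y=\sqrt{n/\alpha}\,(\mu_*-\hat\mu_i)$. Over all real $\lambda$, the minimum in the definition of $U(n)$ would be $e^{-y^2/2}$, attained at $\lambda=\mu_*-\hat\mu_i$.

Suppose that the arm is accurate. Then this $\lambda$ is allowed and $y\asymp\Delta_i\sqrt n$. By (\ref{eq:mills}), $U\asymp\psi(-y)$. Moreover $\psi(-y)\le\omega_i(\mu_*)$, with equality if $n\le s_k$. If $n>s_k$, then $m_i=s_k$, and (\ref{eq:mills}) gives $\omega_i(\mu_*)\lesssim1/(s_k\Delta_i^2)$.

Suppose that the arm is not accurate, and apply Lemma~\ref{lem:basic}(a). First, $U\le U^*\lesssim U^*H_i\,\omega_i(\mu_*)$. If $n\le s_k$, then $m_i=n$ and $U\ge e^{-y^2/2}/(1+8\rho_i)\ge H_i^{-1/2}/(1+8\rho_i)\gtrsim1/H_i$. If $n>s_k$, then $s_k\Delta_i^2\le64\rho_i^2\lesssim H_i$. This proves (\ref{eq:compare}).

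\emph{Step 3: progress in one batch.} Define the $\F_k$-measurable variable $R=8\alpha U/(b_kq_i\Delta_i^2)$. By (\ref{eq:q}), (\ref{eq:compare}) and Lemma~\ref{lem:balance},
\[
\|R\|_2\lesssim\frac{\kappa}{b_k\Delta_i^2}\,\|U^*\|_4\,\|V_i^{(k)}\|_4\lesssim\frac\kappa{b_k\Delta_i^2}.
\]
Given $\F_k$, the unobserved rewards of arm $i$ have their original distribution, and are independent of its number of pulls in batch $k$. So (\ref{eq:super}) with $p=2$ and (\ref{eq:count}) give
\[
\bE\big[(U^{(k+1)})^2\mid\F_k\big]\le U^2e^{-b_kq_i\Delta_i^2/(4\alpha)}=\big(Ue^{-U/R}\big)^2\le\Big(\frac{UR}{U+R}\Big)^2 .
\]
For every $w\in[0,1]$ we have $UR/(U+R)\le w^2U+(1-w)^2R$. Take $w=\|R\|_2/(\|U\|_2+\|R\|_2)$ and apply the triangle inequality. The result is
\[
\frac1{\|U^{(k+1)}\|_2}\ge\frac1{\|U^{(k)}\|_2}+\frac1{\|R\|_2}\ge\frac1{\|U^{(k)}\|_2}+\frac{c\,b_k\Delta_i^2}\kappa
\]
for an absolute constant $c>0$. Summing over $k<r$ yields $1/\|U^{(r)}\|_2\ge1+ct_r\Delta_i^2/\kappa\gtrsim B$. Thus $\|U'\|_2\lesssim1/B$ at the beginning of batch $r$.

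\emph{Step 4: lowering the threshold.} Let $x=\mu_*-\delta\Delta_i$ and $v=1-4\delta/3\in[2/3,1]$. By (\ref{eq:mills}), $\psi(-vz)\lesssim\psi(-z)^{v^2}$ for $z\ge0$. If the arm is accurate, then $x-\hat\mu_i\ge v(\mu_*-\hat\mu_i)$ and $\omega_i(\mu_*)\le1$. Since $v^2\ge1-3\delta$, we get
\[
\omega_i(x)\lesssim\omega_i(\mu_*)^{1-3\delta}\lesssim(U')^{1-3\delta}.
\]
If the arm is not accurate, then $\omega_i(x)\lesssim H_i\lesssim H_i^2U'$. Using $H_i\le V_i$ and Lemma~\ref{lem:balance},
\[
\bE\,\omega_i(x)\lesssim\|U'\|_2^{1-3\delta}+\|H_i\|_4^2\,\|U'\|_2\lesssim B^{-1+3\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both claims are trivial unless $16\eps_r\le\epsilon\le1$, which we assume. The second claim then follows from the first. Write $L=\log N\ge1$, so that $s_r\ge t_r/N=L/\eps_r^2$.

Let arm $1$ be a best arm, and let $G=(\mu_*-X_1)_+$. We have $X_1=\hat\mu_1+\sqrt{\alpha/m_1}\,Z$, where $\Pr[Z\le-z]=\kappa/(\kappa+\psi(z))\lesssim\kappa e^{-z^2/2}$ for $z\ge0$. So the negative part of $Z$ satisfies $\|Z_-\|_{12}\lesssim\sqrt L$. Since $\Delta_1=0$, we have $m_1=s_r/D_1$ and $\sqrt{m_1}\,|\hat\mu_1-\mu_*|=\rho_1\lesssim V_1$. Lemma~\ref{lem:balance} gives
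\[
\|G\|_6\le s_r^{-1/2}\,\big\|\sqrt{D_1}\big\|_{12}\,\big\|\rho_1+\sqrt\alpha Z_-\big\|_{12}\lesssim\eps_r .
\]
By Markov's inequality, $\Pr[G\ge\sqrt{\eps_r\epsilon}]\lesssim(\eps_r/\epsilon)^3$.

For an arm $i$ with $\Delta_i\ge\epsilon$, put $u_i=\Delta_i/\eps_r\ge16$ and $\delta_i=u_i^{-1/2}\le1/4$. Then $\delta_i\Delta_i\ge\sqrt{\eps_r\epsilon}$ and $s_r\Delta_i^2\ge Lu_i^2$. If $A_r=i$ and $G<\sqrt{\eps_r\epsilon}$, then $X_i\ge X_1>\mu_*-\delta_i\Delta_i$. By (\ref{eq:odds}) and Lemma~\ref{lem:decay},
\[
\Pr[X_i>\mu_*-\delta_i\Delta_i]\lesssim\frac{(Lu_i^2)^{-1+3\delta_i}}N\lesssim\frac{1+3\delta_iL}{NLu_i^2}=\frac1{t_r\Delta_i^2}+\frac3{Nu_i^{5/2}}.
\]
In the middle step we used that $u^{6/\sqrt u}$ is bounded for $u\ge16$, and that $L^{3\delta_i}\le1+3\delta_iL$. Summing over these arms, with $u_i\ge\epsilon/\eps_r$, completes the proof.
\end{proof}

\section{Instance-Dependent Bounds}
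\label{sec:dependent}

We first apply Theorem~\ref{thm:main} to grids with bounded growth.

\begin{theorem}\label{thm:dependent}
Let $\gamma\ge1$. On any grid with $t_1\le\gamma K$ and $t_{r+1}\le\gamma t_r$ for $r\ge1$, the expected regret of Algorithm~\ref{alg:main} is
\[
O\Big(\gamma\min\{M,\log T\}\sum_{i:\Delta_i>0}\frac1{\Delta_i}+\frac{\gamma K}\Delta\Big).
\]
\end{theorem}

\begin{proof}
Batch $0$ costs at most $t_1\le\gamma K/\Delta$. For the other batches we use the second bound of Corollary~\ref{cor:pull}. Its first term is handled by
\[
\sum_{r\ge1}\frac{b_r}{t_r}\le\gamma\sum_{r\ge1}\frac{b_r}{t_{r+1}}\le\gamma\min\{M,\ln T\}.
\]
For its second term, let $\tau=K/\Delta^2$ and $j\in\mathbb Z$. The batches with $4^{j-1}\tau<t_r\le4^j\tau$ all end by time $\gamma4^j\tau$, and they have $\eps_r\le2^{1-j}\Delta$. Together they contribute $O(\gamma\tau\Delta\min\{2^j,2^{-j/2}\})$. The sum over $j$ is $O(\gamma K/\Delta)$.
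\end{proof}

Choose $t_r=\lceil K(T/K)^{r/M}\rceil$ for $1\le r\le M$ and drop repeated points. Then we may take $\gamma=2(T/K)^{1/M}$.

\begin{corollary}\label{cor:dependent}
With at most $M$ batches, Algorithm~\ref{alg:main} achieves expected regret
\[
O\Big((T/K)^{1/M}\Big(\min\{M,\log T\}\sum_{i:\Delta_i>0}\frac1{\Delta_i}+\frac K\Delta\Big)\Big).
\]
\end{corollary}

To assess our bounds we quote a lower bound.

\begin{lemma}[Gao et al.~\cite{GHRZ19}, Lemma 1 and its proof]\label{lem:gao}
Fix a grid, an algorithm for it, and $0<\delta\le1/2$. There is an instance with unit-variance Gaussian rewards, means in $\{0,\delta,2\delta\}$ and $\Delta=\delta$, on which the expected regret is at least $\frac\delta4\sum_rb_r\exp(-2t_r\delta^2/(N-1))$.
\end{lemma}

For any $r$, the choice $\delta=\frac12\sqrt{N/\max\{N,t_r\}}$ gives regret $\Omega(\delta t_{r+1})$. Some $r$ satisfies $t_{r+1}\ge(T/N)^{1/M}\max\{N,t_r\}$, and for that $r$ the regret is $\Omega(N(T/N)^{1/M}/\Delta)$. So the worst-case value of $\Delta$ times the regret in Corollary~\ref{cor:dependent} is optimal within a factor $O(M+\log N)$, which does not depend on $T$.

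\section{Instance-Independent Bounds}
\label{sec:independent}

For the worst-case regret we run the same algorithm on a grid whose early batches are much longer. We scale the usual grid by powers of two so that the costs of the batches form a geometric series.

\begin{theorem}\label{thm:independent}
For every $M\ge1$ there is a grid with at most $M$ batches, depending only on $N$, $T$ and $M$, on which Algorithm~\ref{alg:main} has expected regret $O\big((N\log N)^{1-\theta}T^\theta\big)$.
\end{theorem}

\begin{proof}
Let $a=(T/K)^\theta$. For $1\le r\le M$ let $v_r=2^{r-M}Ka^{2-2^{1-r}}$ and $t_r=\lceil v_r\rceil$, and drop empty batches. Note that $v_M=T$. Batch $0$ costs at most $t_1\le Ka+1$. For $r\ge1$ we have $b_r\le v_{r+1}$, and so
\[
b_r\eps_r\le v_{r+1}\sqrt{K/v_r}=2Ka\cdot2^{(r-M)/2}.
\]
By Corollary~\ref{cor:pull}, the expected regret is $O(Ka)$.
\end{proof}

Since $\theta-1/2\le2^{-M}$, we obtain the following.

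\begin{corollary}\label{cor:independent}
With at most $\lceil\log\log T\rceil$ batches, Algorithm~\ref{alg:main} achieves expected regret $O(\sqrt{NT\log N})$.
\end{corollary}

Now consider an arbitrary grid, and define
\[
\Gamma=\max_{0\le r<M}t_{r+1}\sqrt{\frac N{\max\{N,t_r\}}}\ \ge\ \sqrt{NT}.
\]
By Lemma~\ref{lem:gao}, every algorithm has worst-case regret $\Omega(\Gamma)$ on this grid. Induction on $r$ gives $t_r/N\le(\Gamma/N)^{2-2^{1-r}}$, and hence $\Gamma\ge N^{1-\theta}T^\theta$. Thus Theorem~\ref{thm:independent} is optimal within $O(\sqrt{\log N})$. The next theorem shows that Algorithm~\ref{alg:main} comes close to $\Gamma$ on every grid.

\begin{theorem}\label{thm:every}
On every grid, Algorithm~\ref{alg:main} has expected regret $O\big(\Gamma\sqrt{\log N}\,\min\{N,\log\log T\}\big)$.
\end{theorem}

\begin{proof}
For $x\ge N$, all batches with $t_r\le x$ end by time $\Gamma\sqrt{x/N}$. Fix a suboptimal arm $i$ and let $\tau=K/\Delta_i^2\ge N$. In the batches with $t_r\le\tau$, this arm costs at most $\Delta_i\Gamma\sqrt{\tau/N}=\Gamma\sqrt{\log N}$. In the batches with $4^{j-1}\tau<t_r\le4^j\tau$, where $j\ge1$, Theorem~\ref{thm:main} shows that it is selected with probability $O(4^{-j})$. Its cost there is $O(2^{-j}\Gamma\sqrt{\log N})$. Summing over $j$ and $i$ gives the bound with the factor $N$.

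For the other bound, let $x_k=T(N/T)^{2^{-k}}$, so that $x_0=N$ and $x_{k+1}^2=Tx_k$. The batches with $t_r<N$ cost at most $\Gamma$. Among the batches with $x_k\le t_r<x_{k+1}$, the last one has $b_r\eps_r\le\Gamma\sqrt{\log N}$. The others end before $x_{k+1}$, so their values of $b_r\eps_r$ sum to at most $x_{k+1}\sqrt{K/x_k}=\sqrt{KT}\le\Gamma\sqrt{\log N}$. For $k=\lceil\log\log T\rceil$ we have $x_k\ge T/2$, and the batches with $t_r\ge T/2$ have $\sum b_r\eps_r\le\sqrt{2KT}$. Corollary~\ref{cor:pull} finishes the proof.
\end{proof}

\section{Lower Bound for the Plain Gaussian Rule}
\label{sec:lower}

In this section, batch $0$ pulls every arm $t_1/N\ge1$ times. For $r\ge1$, $q_i^{(r)}$ is the probability that arm $i$ has the largest of the independent samples $X_j\sim\N(\hat\mu_j,\alpha/n_j)$. We consider two versions. The \emph{proportional} version pulls arm $i$ exactly $b_rq_i^{(r)}$ times, treating counts as real numbers; this is the rule of~\cite{KZ21} without its pruning step. The \emph{sampled} version draws each pull independently from $q^{(r)}$. For the sampled version only, we assume $t_1\ge N^{3/2}$.

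\begin{theorem}\label{thm:lower}
Let $N$ exceed a sufficiently large absolute constant, $T\ge N^2$, and $M\le\frac1{20}\sqrt{\ln N/\ln\ln N}$. For every $\alpha\ge1$ and every grid with $M$ batches, there is an instance with deterministic rewards in $[0,1]$ on which the plain Gaussian rule has expected regret at least $N^{1/(40M)}\sqrt{NT}$.
\end{theorem}

In this range of $M$, the factor $N^{1/(40M)}$ exceeds every fixed power of $\ln N$ for large $N$. For $T=N^3$, say, the plain rule therefore needs $\Omega(\sqrt{\log T/\log\log T})$ batches to come within a polylogarithmic factor of $\sqrt{NT}$. Algorithm~\ref{alg:main} needs only $\lceil\log\log T\rceil$.

For the proof, put $\ell=\ln N$, $\Lambda=\ell^2$ and $P=N^{1/(2M)}\le\sqrt N$. The assumption on $M$ says that $\Lambda^M\le P^{1/100}$. We use one family of instances, indexed by $g\in(0,1]$. The best arm always pays $g$. The other arms are split into $M$ groups, each of size at least $N/(2M)$. The arms of group $j\in\{1,\dots,M\}$ always pay $g(1-j/M)$.

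The first lemma shows that the counts stay nearly equal while $g$ is small compared with the posterior standard deviation. Define
\[
e_k=\max_i\Big|\frac{Nn_i^{(k)}}{t_k}-1\Big|,\qquad d_k=g\sqrt{\frac{t_k}{\alpha N}},\qquad\eta_r=\sum_{k=1}^{r-1}\Lambda^{r-k}\big(d_k+N^{-1/5}\big).
\]

\begin{lemma}\label{lem:stable}
If $1\le r\le M$ and $\eta_r\le1/\ell$, then $e_r\le1/\ell$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
We show by induction that $e_k\le\eta_k$ for $k\le r$. We have $e_1=\eta_1=0$. Let $k<r$ and $e_k\le\eta_k$. Since $\eta_{k+1}=\Lambda(\eta_k+d_k+N^{-1/5})\le1$, we have $e_k+d_k\le1/\Lambda$.

Write $X_j=\mu_j+\sqrt{\alpha/n_j}\,Z_j$ with independent standard normal $Z_j$. Except with probability $2N^{-2}$, all $|Z_j|\le\sqrt{6\ell}$. In that case $X_j\sqrt{t_k/(\alpha N)}$ differs from $Z_j$ by at most $v=d_k+e_k\sqrt{6\ell}$. Hence $f(-2v)-2N^{-2}\le q_i\le f(2v)+2N^{-2}$, where
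\[
f(x)=\Pr\Big[Z_1+x>\max_{j\ne1}Z_j\Big]=\frac1N\,\bE\,e^{xZ^*-x^2/2},\qquad Z^*=\max_jZ_j .
\]
The identity follows from a shift of $Z_1$ and symmetry. We have $\bE e^{\sqrt\ell|Z^*|}\le2Ne^{\ell/2}\le e^{2\ell}$. By Jensen's inequality, $|\ln\bE e^{xZ^*}|\le2|x|\sqrt\ell$ for $|x|\le1/\sqrt\ell$. As $2v\le1/\sqrt\ell$, we obtain
\[
|Nq_i-1|\lesssim\ell(e_k+d_k)+1/N .
\]
For large $N$, both $|Nq_i-1|$ and $e_k$ are therefore at most $\eta_{k+1}-N^{-1/5}$.

In the proportional version, $Nn_i^{(k+1)}/t_{k+1}$ is a weighted average of $Nn_i^{(k)}/t_k$ and $Nq_i$, which completes the induction. In the sampled version, $q_i\le2/N$ and $t_{k+1}/N\ge\sqrt N$. By the Chernoff bound, the ratio is within $N^{-1/5}$ of this average except with probability $e^{-\Omega(N^{1/10})}$. A union bound over arms and batches completes the proof.
\end{proof}

The second lemma shows that, from nearly equal counts, the groups are explored at most one per batch.

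\begin{lemma}\label{lem:chain}
Let $t_r\ge T/P$, $\sigma=\sqrt{\alpha N/t_r}$ and $g=\sigma\sqrt\ell\le1$. Given any history with $e_r\le1/\ell$, the expected regret after time $t_r$ is $\Omega((T-t_r)\sigma)$.
\end{lemma}

\begin{proof}
Call an arm \emph{fresh} if $|Nn_i/t_r-1|\le2/\ell$. By (\ref{eq:mills}), a fresh arm satisfies $\Pr[X_i>\mu_i+y\sigma]\asymp\Phi(-y)$ for $0\le y\le3\sqrt\ell$. Define $z$ by $\Phi(-z)=\ell^2/N$, so that $\sqrt\ell\le z\le\sqrt{2\ell}$. The means of consecutive groups differ by $w\sigma$, where $w=\sqrt\ell/M\ge1$.

Consider the $j$-th batch after time $t_r$, and suppose that all arms in groups $j,\dots,M$ are fresh when it begins. Let $x=g(1-j/M)+z\sigma\ge g$. The probability that no sample from group $j$ exceeds $x$ is at most $e^{-\Omega(\ell^2/M)}\le N^{-3}$. The sample of the best arm exceeds $x$ with probability at most $1/2$. So the best arm has $q_i\le1/2+N^{-3}$, and the regret per pull is $\Omega(w\sigma)=\Omega(\sigma)$.

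Next, $\Phi(-z-w)\le e^{-zw}\Phi(-z)$ and $e^{-zw}\le P^{-2}$. So an arm in a group after $j$ has
\[
q_i\lesssim N^{-3}+\Phi(-z-w)\lesssim\frac{\ell^2}{NP^2}.
\]
Since $T\le Pt_r$ and $P\ge\ell^{200}$, its expected number of pulls in the batch is at most $t_r/(2M\ell N)$. Its actual number is at most $t_r/(M\ell N)$. This is certain in the proportional version. In the sampled version it fails with probability $e^{-\Omega(\sqrt N/(M\ell))}$, by the Chernoff bound.

There are fewer than $M$ batches after $t_r$, so these increments total at most $t_r/(\ell N)$. By induction and a union bound, with probability at least $1/2$ the freshness assumption holds for every $j\le M-r$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r\ge1$ be the smallest index with $t_r\ge\Lambda^{6r}T/P$. It exists because $\Lambda^{6M}\le P$. For $1\le k<r$,
\begin{equation}\label{eq:record}
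t_k<\Lambda^{6k}T/P\le\Lambda^{-6(r-k)}t_r .
\end{equation}

\emph{Case 1: $\alpha\ge P$ or $t_r\ge TP^{-1/8}$.} Take $g=P^{1/4}\sqrt{N/T}\le1$. Let $r'=M$ if $\alpha\ge P$, and $r'=r$ otherwise. Then $t_{r'}\ge TP^{-1/8}$. For $k<r'$, either $\alpha\ge P$ or (\ref{eq:record}) gives $d_k\le\Lambda^{3M}P^{-1/4}$. Therefore
\[
\eta_{r'}\le2\Lambda^M\big(\Lambda^{3M}P^{-1/4}+N^{-1/5}\big)\le1/\ell .
\]
By Lemma~\ref{lem:stable}, with probability at least $1/2$ the best arm gets at most $2t_{r'}/N$ of the first $t_{r'}$ pulls. The expected regret is $\Omega(t_{r'}g/M)=\Omega(P^{1/8}\sqrt{NT}/M)$.

\emph{Case 2: $\alpha<P$ and $t_r<TP^{-1/8}$.} Take $\sigma$ and $g$ as in Lemma~\ref{lem:chain}. This is allowed, since $g^2\le\ell P^2N/(\Lambda^6T)\le1$. By (\ref{eq:record}), $d_k\le\sqrt\ell\,\Lambda^{-3(r-k)}$ for $k<r$. Therefore
\[
\eta_r\le2\sqrt\ell/\Lambda^2+2\Lambda^MN^{-1/5}\le1/\ell .
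\]
By Lemmas~\ref{lem:stable} and~\ref{lem:chain}, the expected regret is $\Omega(T\sigma)=\Omega(P^{1/16}\sqrt{NT})$.

Since $M\le P^{1/100}$ and $P\ge\ell^{200}$, both bounds exceed $P^{1/20}\sqrt{NT}=N^{1/(40M)}\sqrt{NT}$ for large $N$.
\end{proof}

\section{Concluding Remarks}

We have shown that one Thompson sampling rule, with no pruning and no knowledge of the schedule, achieves almost tight regret-batches tradeoffs for every number of arms. We have also shown that inflating the variance of the plain rule does not achieve this. Our results are theoretical, and the constant $\alpha$ was chosen to keep the moment estimates simple; it would be useful to establish them for $\alpha=1$. The analysis assumes that the grid does not depend on the rewards. Data-dependent batch lengths may allow the term $K/\Delta$ in Corollary~\ref{cor:dependent} to be removed. Finally, Theorem~\ref{thm:lower} does not cover the pruned algorithms of~\cite{KZ21}, whose regret for general $N$ is not determined here.

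\end{document}
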